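\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\X{{\mathcal X}}
\def\F{{\mathcal F}}
\def\bx{{\mathbf x}}
\def\bX{{\mathbf X}}
\def\be{{\mathbf e}}
\def\1{{\mathbf 1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal Wasserstein rates for contractive\\ infinite memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast the marginal law of a stationary contractive infinite memory process on $[0,1]^D$ can be learned from one trajectory. These processes satisfy the deviation inequalities of independent samples, but they do not share their rates of convergence. The worst-case Wasserstein error of the empirical measure is of exact order $(n\log n)^{-1/(D+2)}$, and no estimator does better. If the contraction coefficients have tail sums of order $m^{-\gamma}$, the minimax exponents for all Wasserstein distances and all H\"older classes are those of an independent sample in dimension $\max\{D,(D+2)/(1+2\gamma)\}$. Outside boundary cases, the upper and lower bounds agree up to constants. The proofs combine a decomposition in space and time with an entropy inequality for martingale differences. Applications to the uniform central limit theorem and to empirical risk minimization are also given.
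\end{abstract}

\section{Introduction}

A deviation inequality compares a statistic with its expectation, and to use it one must know the size of that expectation. The standard example is the Wasserstein distance $W_1(\mu_n,\mu)$ between the empirical measure $\mu_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$ of a stationary sample and its marginal law $\mu$. It controls the error of the empirical risk for all Lipschitz losses at once.

Doukhan and Fan \cite{DF24} proved deviation inequalities for separately Lipschitz functions of the infinite memory processes of \cite{DW08}; see also \cite{CGT23,AD26}. They name the Wasserstein distance and empirical risk minimization as natural applications. Their constants are bounded in terms of the sum $\sum_ia_i<1$ of the contraction coefficients, however slowly these decay. Thus, on a bounded state space, $W_1(\mu_n,\mu)$ lies within $O(n^{-1/2})$ of its mean. The size of the mean is left open.

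For independent data on $[0,1]^D$, the worst-case mean is of order $n^{-1/D}$ if $D\ge3$ and $n^{-1/2}$ if $D=1$; see \cite{D69,FG15}. Contractive Markov chains were studied in \cite{DF15}, and Kloeckner \cite{K20} and Riekert \cite{R22} showed that they have these rates up to logarithmic factors. Beyond the Markov case, there are bounds under $\rho$-mixing \cite{FG15}, under $\alpha$-dependence on the line \cite{DM17}, and for occupation measures of mean-reverting processes \cite{PP26}. A trade-off between dependence and complexity under $\beta$- and $\rho$-mixing is described in \cite{DM24}. Contractive processes need not be mixing, and to our knowledge their optimal rates were not known when the memory is infinite.

We show that the independent rates fail for these processes, and we find the true ones. Suppose that $\sum_{i\ge m}a_i=O(m^{-\gamma})$, where $\gamma=0$ means that nothing is assumed beyond contraction. The rates are governed by the \emph{effective dimension}
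\[
D_\gamma=\max\Big\{D,\ \frac{D+2}{1+2\gamma}\Big\}.
\]
So an unrestricted memory costs two dimensions. On the unit interval, for instance, the optimal rate in $W_1$ is $(n\log n)^{-1/3}$. The rate $n^{-1/2}$ is recovered when $\gamma>1/4$ and is lost when $\gamma<1/4$. The lower bounds hold for all estimators. The logarithm is a gain, and it comes from stationarity.

The paper is organized as follows. Section~\ref{S2} describes the model. Section~\ref{S3} contains the inequalities for separately Lipschitz functions that produce the logarithm. The main result, Theorem~\ref{main}, is in Section~\ref{S4}, and its applications are in Section~\ref{S5}. The proofs for Sections~\ref{S3} and~\ref{S4} are in the Appendix.

\section{Contractive processes with infinite memory}\label{S2}

\subsection{The model}

Let $\X=[0,1]^D$ with the maximum norm $|\cdot|$, so that $\X$ has diameter $1$. A \emph{past} is a sequence $\bx=(x_i)_{i\ge1}\in\X^\N$. For a process $(X_k)_{k\in\Z}$, write
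\[
\bX_k=(X_k,X_{k-1},\ldots),\quad \F_k=\sigma(\bX_k),\quad \E_k=\E[\,\cdot\,|\F_k],\quad \Pi_k=\E_k-\E_{k-1}.
\]
The time-homogeneous model of \cite{DW08,DF24} is
\begin{equation}\label{map}
X_k=F(\bX_{k-1};\varepsilon_k),\qquad
\E|F(\bx;\varepsilon_0)-F(\bx';\varepsilon_0)|\le\sum_{i\ge1}a_i|x_i-x_i'|,
\end{equation}
where $a_i\ge0$, the $\varepsilon_k$ are i.i.d., and $\varepsilon_k$ is independent of $\F_{k-1}$. Our lower bounds use processes of this form. For the upper bounds, the following consequence of \eqref{map} is enough: the law of $X_k$ given $\F_{k-1}$ is $P(\bX_{k-1},\cdot)$, where the kernel $P$ satisfies
\begin{equation}\label{contract}
W_1\big(P(\bx,\cdot),P(\bx',\cdot)\big)\le\sum_{i\ge1}a_i|x_i-x_i'|.
\end{equation}

Fix $a\in(0,1)$, $A\ge1$ and $\gamma\ge0$. Let $\mathcal P_\gamma$ be the class of stationary processes satisfying \eqref{contract} with
\begin{equation}\label{tail}
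\sum_{i\ge1}a_i\le a\qquad\text{and}\qquad\sum_{i\ge m}a_i\le A\,m^{-\gamma}\quad\text{for all } m\ge1 .
\end{equation}
For $\gamma=0$ the second condition is void. The law of $X_0$ is denoted by $\mu$.

We use the Wasserstein distances $W_p$, $p\ge1$, and the distances
\[
\zeta_s(\nu,\nu')=\sup_{f\in\mathcal H^s}|\nu(f)-\nu'(f)|,\qquad s>0 .
\]
Here $\mathcal H^s$ is the set of functions on $\R^D$ whose partial derivatives of order at most $k=\lceil s\rceil-1$ are bounded by $1$, and whose derivatives of order $k$ are $(s-k)$-H\"older with constant $1$. On $\X$ we have $\zeta_1=W_1$.

The letter $C$ denotes constants that depend only on $D,a,A,\gamma$ and, where they appear, on $p$ and $s$. The same holds for the constants implicit in $\asymp$.

\subsection{Examples}

\begin{enumerate}
\item \emph{Markov models.} A contractive Markov chain of finite order belongs to $\mathcal P_\gamma$ for every $\gamma$, with a suitable $A$.

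\item \emph{Random memory models.} Let $X_k=aX_{k-J_k}+(1-a)Z_k$, where the pairs $(J_k,Z_k)\in\{1,2,\ldots\}\times\X$ are i.i.d. Then $a_i=a\,\P(J_0=i)$, so $\gamma$ is the tail exponent of the lag.

\item \emph{Mean field memory models.} Let $X_k=R(\sum_i\alpha_iX_{k-i};\varepsilon_k)$, where $(\alpha_i)$ is a probability vector and $\E|R(x;\varepsilon_0)-R(x';\varepsilon_0)|\le a|x-x'|$. Then $a_i=a\alpha_i$.
\end{enumerate}
No density or irreducibility is required. The examples that attain the optimal rates are built in Subsection~\ref{sslow}.

\section{Separately Lipschitz functions with values in $\R^N$}\label{S3}

In this section the process belongs to $\mathcal P_\gamma$. Define
\[
u_0=1,\quad u_k=\sum_{i=1}^ka_iu_{k-i},\qquad
\tau_k=1\ \ (k\le0),\quad\tau_k=\sum_{i\ge1}a_i\tau_{k-i}\ \ (k\ge1).
\]
Then $\sum_ku_k\le U:=(1-a)^{-1}$. The partial sums of $(u_k)$ are the constants $a_k(k)$ of \cite{DF24}.

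Given two pasts $\bx,\bx'$, let $Y$ and $Y'$ be two chains with $\mathbf Y_0=\bx$ and $\mathbf Y'_0=\bx'$. At each time $k\ge1$, draw $(Y_k,Y_k')$ from an optimal coupling of $P(\mathbf Y_{k-1},\cdot)$ and $P(\mathbf Y'_{k-1},\cdot)$, chosen measurably \cite[Corollary 5.22]{V09}. Let $(\mathcal G_k)$ be the filtration of the pair, and put $\delta_k=|Y_k-Y_k'|$. Given $\mathcal G_k$, each chain continues from its own past with the kernel $P$.

\begin{prop}\label{coupling}
The coupling has the following properties.
\begin{enumerate}
\item For $L\ge0$ there are numbers $b_{L,i}\ge0$, not depending on the pasts, such that
\[
\E\delta_L\le\sum_{i\ge1}b_{L,i}|x_i-x_i'|,\qquad\sum_{i\ge1}b_{L,i}=\tau_L\le C(1+L)^{-\gamma}.
\]
Moreover $\tau_L\to0$, and the $\sigma$-field $\bigcap_k\F_k$ is trivial.
\item Suppose that $x_i=x_i'$ for $i\ge2$. Then $\E\delta_k\le u_k\delta_0$ for $k\ge0$. For every finitely supported nonnegative sequence $(\lambda_k)_{k\ge0}$,
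\[
\E\Big(\sum_{k\ge0}\lambda_k\delta_k\Big)^2\le\delta_0\sum_{l\ge0}u_l\Lambda_l^2,
\qquad\text{where }\ \Lambda_l=\sum_{k\ge l}u_{k-l}\lambda_k .
\]
\end{enumerate}
\end{prop}

For $Z\ge0$, let $\Ent(Z)=\E[Z\log Z]-\E Z\log\E Z$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual norms on $\R^N$. The method of \cite{DF24} bounds the size of each martingale difference. The next proposition bounds their entropies.

\begin{prop}\label{entropy}
Let $f=(f_c)_{1\le c\le N}$ be a function of $x=(x_k)_{k\le n}$ such that
\[
\|f(x)-f(x')\|_2\le\sum_{k\le n}\lambda_k|x_k-x_k'|,
\]
where $\lambda_k\ge0$ and $\sum_k\lambda_k<\infty$. Let $d_{k,c}=\Pi_kf_c((X_i)_{i\le n})$. Then
\[
\sum_{c=1}^N\sum_{k\le n}\Ent(d_{k,c}^2)\le D\,U^3\sum_{k\le n}\lambda_k^2 .
\]
\end{prop}

\begin{prop}\label{sd}
Let $N\ge2$, and let $g:\X^\N\to\R^N$ satisfy
\[
\|g(\bx)-g(\bx')\|_1\le\sum_{i\ge1}b_i|x_i-x_i'|,
\]
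where $b_i\ge0$ and $B=\sum_ib_i<\infty$. Then, for every $m\ge1$,
\begin{equation}\label{sdineq}
\sum_{c=1}^N\Big(\Var\sum_{i=1}^mg_c(\bX_i)\Big)^{1/2}\le3\sqrt D\,U^{3/2}B\,\sqrt{\frac{mN}{\log N}}\,.
\end{equation}
\end{prop}

\begin{rem} Two comments on these propositions are in order.
\begin{enumerate}
\item The logarithm in \eqref{sdineq} is lost if $g$ may depend on time. To see this, take i.i.d.\ fair bits $X_i$, let $m$ be a multiple of $N$, and use $X_i\1_{\{i\equiv c\bmod N\}}$ in place of $g_c(\bX_i)$. The left-hand side is then $\sqrt{mN}/2$.
\item The gain is of the kind discovered by Kahn, Kalai and Linial \cite{KKL88} and Talagrand \cite{T94} on the discrete cube. Khot and Naor \cite{KN06} used it for shift-invariant maps from the cube to $L^1$. We pass from entropies to variances as Falik and Samorodnitsky \cite{FS07} do, and we treat arbitrary laws through binary digits, in the spirit of \cite{DHS15}. All these works concern independent variables. Here the chain rule for entropy and the coupling take the place of the product structure.
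\end{enumerate}
\end{rem}

\section{Convergence rates for the empirical measure}\label{S4}

\subsection{Minimax rates}

For $n\ge2$, set
\[
r_n=\begin{cases}(n^{1+2\gamma}\log n)^{-1/(D+2)}&\text{if }\gamma<1/D,\\[2pt]
n^{-1/D}&\text{if }\gamma\ge1/D.\end{cases}
\]
An estimator $\hat\mu$ is a probability measure on $\X$ that depends measurably on $(X_1,\ldots,X_n)$.

\begin{thm}\label{main}
Let $D\ge1$ and $\gamma\ge0$, with $\gamma\ne1/D$. For every $p\ge1$ with $2p\ne D_\gamma$,
\[
\inf_{\hat\mu}\sup_{\mathcal P_\gamma}\E W_p(\hat\mu,\mu)\ \asymp\ \sup_{\mathcal P_\gamma}\E W_p(\mu_n,\mu)\ \asymp\ r_n+n^{-1/(2p)} .
\]
For every $s>0$ with $2s\ne D_\gamma$,
\[
\inf_{\hat\mu}\sup_{\mathcal P_\gamma}\E\zeta_s(\hat\mu,\mu)\ \asymp\ \sup_{\mathcal P_\gamma}\E\zeta_s(\mu_n,\mu)\ \asymp\ r_n^s+n^{-1/2} .
\]
In the excluded cases, the lower bounds still hold, and the upper bounds hold with an extra factor $(\log n)^2$.
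\end{thm}

\begin{rem} We spell out the case of $W_1$.
\begin{enumerate}
\item Under contraction alone, the rate is $(n\log n)^{-1/(D+2)}$ in every dimension.
\item The exponent is that of independent data if and only if $\gamma\ge1/4$ when $D=1$, and if and only if $\gamma\ge1/D$ when $D\ge2$.
\item Strictly above these thresholds, and for $D\ne2$, the independent rate holds with no logarithmic loss. On the cube this improves the bounds of \cite{K20,R22} even for Markov chains.
\item If the chain starts from a fixed past, as in \cite{DF24}, the upper bound increases by at most $n^{-1}\sum_{k=1}^n\tau_k$. This follows from point 1 of Proposition~\ref{coupling}.
\end{enumerate}
\end{rem}

\subsection{Upper bound at one scale}

For $j\ge0$, let $G_j=2^{-j}\Z^D\cap\X$. Fix $\rho\ge1$. A \emph{family of level $j$} is a collection $\psi=(\psi_z)_{z\in G_j}$ of $2^j$-Lipschitz functions on $\R^D$, bounded by $1$, such that $\psi_z(x)=0$ when $|x-z|>\rho2^{-j}$. Constants may also depend on $\rho$. Put
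\[
T_j=\Big(\frac{2^{j(D+2)}}{j+1}\Big)^{1/(1+2\gamma)},\qquad
N_j=\begin{cases}T_j&\text{if }\gamma<1/D,\\ (j+1)^22^{jD}&\text{if }\gamma=1/D,\\ 2^{jD}&\text{if }\gamma>1/D.\end{cases}
\]

\begin{prop}\label{scale}
For every process in $\mathcal P_\gamma$, every family $\psi$ of level $j$ and every $n\ge1$,
\[
\E\sum_{z\in G_j}|(\mu_n-\mu)(\psi_z)|\le C\min\big\{1,\sqrt{N_j/n}\,\big\}.
\]
\end{prop}

For independent data the same bound holds with $2^{jD}$ in place of $N_j$. Since $N_j$ equals $2^{jD_\gamma}$ up to a power of $j+1$, this explains the effective dimension.

\subsection{Lower bounds}\label{sslow}

In the following construction, the coarse position of $X_k$ carries an i.i.d.\ letter. The space is also cut into small cells, and each cell is assigned a word. The occurrences of this word in the past bias the position of $X_k$ inside the cell.

\medskip\noindent\emph{Letters.} A letter is a pair $(\sigma,\xi)\in\{0,1\}\times\{-1,1\}$. Number the letters $\ell=0,1,2,3$, and let $o_\ell=(2\ell/7)\be$, where $\be=(1,0,\ldots,0)$. To \emph{read} a point $x\in\X$ is to draw a random letter as follows. The letter is $\ell$ if the first coordinate of $x$ lies in $[2\ell/7,(2\ell+1)/7]$, and its law is interpolated linearly between these intervals. The laws read from $x$ and $x'$ are at total variation distance at most $7|x-x'|$.

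\medskip\noindent\emph{Cells.} Let $Q\subset[0,1/7]^D$ be a cube of side $\theta$, let $N\ge1$, and let $r\le\theta N^{-1/D}/8$. Then $Q$ contains $N$ disjoint open cubes of side $4r$, with centres $z_1,\ldots,z_N$. Given functions $\pi_c:\X^\N\to[0,1]$, define
\begin{equation}\label{Fdef}
F(\bx;\varepsilon)=o_\ell+z_I+r\,\be\,\1_{\{V\le\pi_I(\bx)\}},\qquad\varepsilon=(\ell,I,V).
\end{equation}
Here $\ell$, $I$ and $V$ are independent and uniform on the letters, on $\{1,\ldots,N\}$ and on $[0,1]$ respectively.

Fix a smooth $\varphi:\R^D\to[0,1]$ supported in $(-1,1)^D$ with $\varphi(0)=1$, and put
\[
\varphi_c(x)=\sum_{\ell=0}^3\varphi\big((x-o_\ell-z_c-r\be)/r\big).
\]
These bumps have disjoint supports. Hence there is $\kappa_s>0$, depending only on $s$ and $D$, such that $\kappa_sr^s\sum_c\pm\varphi_c\in\mathcal H^s$ for all choices of signs. Consequently
\begin{equation}\label{bumps}
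\zeta_s(\nu,\nu')\ge\kappa_sr^s\sum_{c=1}^N|\nu(\varphi_c)-\nu'(\varphi_c)| .
\end{equation}

\noindent\emph{Words.} Let $m\ge8$ be the least integer with $2^m\ge32mN$, so that $2^m\le64mN$. Let $k=\lceil\log_2(2m)\rceil$. Following Gilbert \cite{G60}, consider the binary words $0^k1y1$ of length $m$ in which $y$ does not contain $0^k$. By a union bound, their number is at least
\[
2^{m-k-2}(1-m2^{-k})\ge2^m/(32m)\ge N .
\]
Choose $N$ of them, $w_1,\ldots,w_N$. Each ends in $1$ and contains $0^k$ only as a prefix. Therefore two distinct occurrences of these words in a string never overlap.

For a string of $4n$ letters $(\sigma_t,\xi_t)$, define
\[
K_c=\sum_t\xi_t\,\1_{\{(\sigma_t,\ldots,\sigma_{t+m-1})=w_c\}},
\]
where $t$ runs over the positions at which the word fits in the string. For a past $\bx$, let $K_c(\bx)$ be the expectation of $K_c$ when the letters are read independently from $x_{4n},\ldots,x_1$.

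\medskip\noindent\emph{The processes.} Let $\gamma<1/D$. For a small constant $\kappa\le1/16$, take
\[
N=\lceil r_n^{-D}\rceil,\qquad r=\kappa\theta r_n,\qquad v=\sqrt{n2^{-m}},\qquad h=\lfloor v/4\rfloor .
\]
For $\omega\in\{-1,1\}^N$, use \eqref{Fdef} with
\begin{equation}\label{pidef}
\pi_c(\bx)=\min\Big\{1,\max\Big\{0,\ \frac12+\frac{K_c(\bx)+h\omega_c}{10v}\Big\}\Big\}.
\end{equation}
The letter read from $F(\bx;\varepsilon)$ is always $\ell$. So the recursion has a stationary solution, in which $X_k$ is a function of $\varepsilon_k$ and $\ell_{k-4n},\ldots,\ell_{k-1}$. Let $\mu^\omega$ be its marginal law, and let $\P_\omega$ be the law of $(X_1,\ldots,X_n)$.

\begin{prop}\label{family}
Let $\gamma<1/D$. There are $\kappa>0$ and $n_0$, not depending on $Q$, such that the following holds for $n\ge n_0$.
\begin{enumerate}
\item Each of these processes satisfies \eqref{map} with $a_i=a(4n)^{-1-\gamma}\1_{\{i\le4n\}}$, and so belongs to $\mathcal P_\gamma$.
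\item We have $\mu^\omega(\varphi_c)=(1+\omega_cq_c)/(2N)$, where $q_c\ge1/60$ does not depend on $\omega$.
\item If $\omega$ and $\omega'$ differ in one coordinate, then $\P_\omega$ and $\P_{\omega'}$ are at total variation distance at most $1/2$.
\end{enumerate}
\end{prop}

These processes change with $n$. The slow rate also occurs for one fixed process.

\begin{prop}\label{single}
Let $\gamma<1/D$ and $s>0$, and let $\epsilon_n\to0$. There is a process in $\mathcal P_\gamma$, of the form \eqref{map}, such that
\[
\limsup_{n\to\infty}\P\big(\zeta_s(\mu_n,\mu)\ge\epsilon_nr_n^s\big)>0 .
\]
\end{prop}

\subsection{Unbounded state space}

Models of ARCH or Poisson type are not bounded. With enough moments, the exponent is unchanged.

\begin{prop}\label{unb}
Let $(X_k)$ be a stationary $\R^D$-valued process satisfying \eqref{contract} and \eqref{tail}, with $\gamma\ne1/D$ and $D_\gamma>2$. If $\E|X_0|^q<\infty$ for some $q>(D+1)D_\gamma/(D_\gamma-2)$, then
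\[
\E W_1(\mu_n,\mu)=O(n^{-1/D_\gamma}).
\]
\end{prop}

\section{Applications}\label{S5}

\subsection{Deviation bound for the Wasserstein distance}

\begin{prop}
Suppose that $\gamma\ne1/D$ and $D_\gamma>2$. For every process in $\mathcal P_\gamma$ and every $x>0$,
\[
\P\big(W_1(\mu_n,\mu)\ge Cr_n+x\big)\le\exp\big(-2(1-a)^2nx^2\big).
\]
In particular, $\limsup_nW_1(\mu_n,\mu)/r_n\le C$ almost surely.
\end{prop}

\noindent\emph{Proof.} The variable $W=W_1(\mu_n,\mu)$ is separately Lipschitz with constants $1/n$. The stationary form \cite[Theorem 3.1]{AD26} of the McDiarmid inequality of \cite{DF24} gives
\[
\E e^{t(W-\E W)}\le\exp\big(t^2/(8n(1-a)^2)\big).
\]
Apply Markov's inequality and Theorem~\ref{main}. Since $nr_n^2$ grows at least like a power of $n$, the last claim follows from the Borel--Cantelli lemma. \hfill\qed

\subsection{Uniform central limit theorem}

\begin{prop}
If $2s>D_\gamma$, then, for every process in $\mathcal P_\gamma$, the sequence $\sqrt n(\mu_n-\mu)$ converges in law in $\ell^\infty(\mathcal H^s)$ to a centred Gaussian process. If $2s<D_\gamma$, there is a process in $\mathcal P_\gamma$ for which $\sqrt n\,\zeta_s(\mu_n,\mu)$ is not tight.
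\end{prop}

In particular, for $D=1$, the sequence $\sqrt n\,W_1(\mu_n,\mu)$ converges in law whenever $\gamma>1/4$. No assumption on $\mu$ is needed, and $1/4$ cannot be lowered.

\medskip
\noindent\emph{Proof.} Let $2s>D_\gamma$. Restricted to $\X$, the class $\mathcal H^s$ has compact closure in the uniform norm. We work in the separable space of continuous functions on this closure. Let $f_J$ be the expansion \eqref{wav} of $f$, truncated at level $J$. By Proposition~\ref{scale},
\[
\sup_n\E\sup_{f\in\mathcal H^s}\sqrt n\,|(\mu_n-\mu)(f-f_J)|\le C\sum_{j>J}2^{-js}\sqrt{N_j}\longrightarrow0\qquad(J\to\infty).
\]
It therefore suffices to prove the central limit theorem for finitely many Lipschitz functions, and by linearity for a single one, say $g$. The tail $\sigma$-field is trivial, so the process is ergodic. Also $\sum_i\|\Pi_0g(X_i)\|_{L^2}<\infty$ by \eqref{proj}. Under these conditions, Hannan's theorem \cite{H73} gives the asymptotic normality of $\sqrt n(\mu_n-\mu)(g)$.

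Let $2s<D_\gamma$. If $\gamma<1/D$, use Proposition~\ref{single} with $\epsilon_n=1/\log n$. If $\gamma\ge1/D$, take i.i.d.\ uniform variables. Among $2n$ disjoint cubes of side $\asymp n^{-1/D}$, at least $n$ contain no observation. Bumps on those cubes give $\zeta_s(\mu_n,\mu)\ge C^{-1}n^{-s/D}$. \hfill\qed

\subsection{Empirical risk minimization}

Let $\mathcal L\subset\mathcal H^s$ be a finite set of loss functions. The excess risk of a rule $\hat f\in\mathcal L$ based on the sample is $\E\mu(\hat f)-\min_{f\in\mathcal L}\mu(f)$.

\begin{prop}
Let $\gamma<1/D$ and $2s<D_\gamma$. For every $\mathcal L$, the empirical risk minimizer has excess risk at most $Cr_n^s$ on $\mathcal P_\gamma$. For every large $n$, there is a set $\mathcal L$ for which every rule has excess risk at least $C^{-1}r_n^s$ for some process in $\mathcal P_\gamma$.
\end{prop}

\noindent\emph{Proof.} The excess risk of the minimizer is at most $2\E\zeta_s(\mu_n,\mu)$. For the converse, use Proposition~\ref{family} with $\theta=1/7$ and the losses
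\[
f_\vartheta=\tfrac12\kappa_sr^s\sum_c\vartheta_c\big(\varphi_c(\cdot+r\be)-\varphi_c\big),\qquad\vartheta\in\{-1,1\}^N .
\]
By point 2, $\mu^\omega(f_\vartheta)=-\kappa_sr^s(2N)^{-1}\sum_c\vartheta_c\omega_cq_c$. So each index $c$ with $\vartheta_c\ne\omega_c$ costs at least $\kappa_sr^s/(60N)$. By point 3, when $\omega$ is uniform, any rule makes each of these errors with probability at least $1/4$. \hfill\qed

\subsection{Conclusions}

The sum of the contraction coefficients controls the fluctuations of each Lipschitz statistic. Uniform errors depend on the decay of the coefficients as well, through $D_\gamma$. The empirical measure attains the minimax rates without knowledge of $\gamma$. We have not determined the exact logarithmic factors in the boundary cases $\gamma=1/D$, $2p=D_\gamma$ and $2s=D_\gamma$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

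This appendix contains the proofs of the results of Sections~\ref{S3} and~\ref{S4}.

\medskip
\noindent\emph{Proof of Proposition~\ref{coupling}.} By \eqref{contract}, for $k\ge1$,
\begin{equation}\label{step}
\E[\delta_k|\mathcal G_{k-1}]\le\sum_{i\ge1}a_i\delta_{k-i}.
\end{equation}
Set $b_{L,i}=\1_{\{i=1-L\}}$ for $L\le0$, and $b_{L,i}=\sum_ja_jb_{L-j,i}$ for $L\ge1$. Induction gives the bound on $\E\delta_L$ and the identity $\sum_ib_{L,i}=\tau_L$.

For $L\ge1$, $\tau_L$ is the sum of $a_{i_1}\cdots a_{i_k}$ over all $k\ge1$ and all indices with $i_1+\cdots+i_{k-1}<L\le i_1+\cdots+i_k$. One of these indices is at least $L/k$. Hence
\[
\tau_L\le\sum_{k\ge1}ka^{k-1}\sum_{i\ge L/k}a_i\le AL^{-\gamma}\sum_{k\ge1}k^{1+\gamma}a^{k-1}.
\]
The middle expression tends to $0$ by dominated convergence, also when $\gamma=0$. It follows that $\E_{-L}Z\to\E Z$ whenever $Z$ is a Lipschitz function of finitely many $X_k$. Such variables are dense in $L^1$, so the tail $\sigma$-field is trivial.

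For point 2, we have $\delta_k=0$ for $k<0$, and \eqref{step} gives $\E\delta_k\le u_k\delta_0$. Put $\eta_0=\delta_0$, and $\eta_k=\delta_k-\E[\delta_k|\mathcal G_{k-1}]$ for $k\ge1$. Then $\delta_k\le\eta_k+\sum_{i=1}^ka_i\delta_{k-i}$, and by induction $\delta_k\le\sum_{l=0}^ku_{k-l}\eta_l$. Thus
\[
0\le\sum_{k\ge0}\lambda_k\delta_k\le\sum_{l\ge0}\Lambda_l\eta_l .
\]
The $\eta_l$ are orthogonal in $L^2$. Since $\delta_l\le1$, we have $\E\eta_l^2\le\E\delta_l^2\le\E\delta_l\le u_l\delta_0$. The claim follows. \hfill\qed

\medskip
\noindent\emph{Proof of Proposition~\ref{entropy}.}

\emph{Step 1: one variable.} Let $\nu$ be any probability measure on $\X$, and let $h=(h_\iota)$ be a finite family of real functions on $\X$. We claim that
\begin{equation}\label{onesite}
\|h(x)-h(x')\|_2^2\le\Gamma|x-x'|\ \text{ for all }x,x'
\quad\Longrightarrow\quad\sum_\iota\Ent_\nu(h_\iota^2)\le D\,\Gamma .
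\end{equation}
Suppose that $Z$ takes the values $z$ and $z'$ with probabilities $t$ and $1-t$. The two-point logarithmic Sobolev inequality \cite[Theorem 5.2]{BLM13} gives
\begin{equation}\label{twopoint}
\Ent(Z^2)\le t(1-t)\,\frac{\log t-\log(1-t)}{t-(1-t)}\,(z-z')^2\le\frac12(z-z')^2 .
\end{equation}
The second inequality holds because the logarithmic mean is at least the geometric mean.

Starting from $\mathcal B_0=\{\X\}$, obtain the partition $\mathcal B_{l+1}$ by halving each cell of $\mathcal B_l$, using the coordinate directions in cyclic order. The cells of $\mathcal B_l$ have diameter at most $2^{-\lfloor l/D\rfloor}$. Let $S\in\mathcal B_l$ have halves $S'$ and $S''$ of positive mass. By the triangle inequality in $L^2$,
\begin{align*}
\sum_\iota\Big(\nu(h_\iota^2|S')^{1/2}-\nu(h_\iota^2|S'')^{1/2}\Big)^2
&\le\iint\|h(x)-h(x')\|_2^2\,\nu(dx|S')\,\nu(dx'|S'')\\
&\le\Gamma\,2^{-\lfloor l/D\rfloor}.
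\end{align*}
Write $\Phi(t)=t\log t$, and apply \eqref{twopoint} in each such cell. The other cells contribute nothing, so
\[
\sum_\iota\int\Big[\Phi\big(\nu(h_\iota^2|\mathcal B_{l+1})\big)-\Phi\big(\nu(h_\iota^2|\mathcal B_l)\big)\Big]d\nu\le\frac\Gamma2\,2^{-\lfloor l/D\rfloor}.
\]
Summing over $l\ge0$ and using the continuity of $h$ proves \eqref{onesite}.

\emph{Step 2: the chain rule.} Let $g_i(\bx)$ be the expectation of $f$ when the chain is continued from $\bX_i=\bx$. Then $d_i=g_i(\bX_i)-g_{i-1}(\bX_{i-1})$ is defined for every trajectory. It is bounded and the tail $\sigma$-field is trivial, so
\begin{equation}\label{chain}
\Ent(d_{i,c}^2)=\sum_{k\le i}\E\big[\Phi(\E_kd_{i,c}^2)-\Phi(\E_{k-1}d_{i,c}^2)\big].
\end{equation}
Fix $k$ and a past $\bx$ at time $k-1$. For $k\le i\le n$, use the kernel to define
\[
h_{i,c}(x)=\big(\E[d_{i,c}^2\,|\,X_k=x,\ \bX_{k-1}=\bx]\big)^{1/2}.
\]
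The $k$th term of \eqref{chain} is the average of $\Ent_{P(\bx,\cdot)}(h_{i,c}^2)$ over the law of $\bX_{k-1}$.

Run the coupling $(Y,Y')$ from the pasts $(x,\bx)$ and $(x',\bx)$ at time $k$. The triangle inequality gives
\[
(h_{i,c}(x)-h_{i,c}(x'))^2\le\E\big(d_{i,c}(Y)-d_{i,c}(Y')\big)^2 .
\]
The vector $d_i(Y)-d_i(Y')$ is constant for $i=k$. For $i>k$ it is a martingale difference in the filtration of the pair. The sum of these vectors over $k\le i\le n$ is $f(Y)-f(Y')$. By orthogonality and point 2 of Proposition~\ref{coupling},
\[
\sum_{i=k}^n\sum_c(h_{i,c}(x)-h_{i,c}(x'))^2\le\E\|f(Y)-f(Y')\|_2^2\le\Gamma_k|x-x'|,
\]
where $\Gamma_k=\sum_{l=k}^nu_{l-k}\Lambda_l^2$ and $\Lambda_l=\sum_{i=l}^nu_{i-l}\lambda_i$.

All terms of \eqref{chain} are nonnegative, so we may sum over $i$ and $c$ first. By \eqref{onesite} and Young's convolution inequality,
\[
\sum_{i,c}\Ent(d_{i,c}^2)\le D\sum_k\Gamma_k\le DU\sum_l\Lambda_l^2\le DU^3\sum_k\lambda_k^2 .
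\]
This is the stated bound. \hfill\qed

\medskip
\noindent\emph{Proof of Proposition~\ref{sd}.} Let $f=\sum_{i=1}^mg(\bX_i)$, and set $b_i=0$ for $i\le0$. Proposition~\ref{entropy} applies with $\lambda_k=\sum_{i=1}^mb_{i+1-k}$. We have $\lambda_k\le B$ and $\sum_k\lambda_k=mB$. So the numbers $\mathcal E_c=\sum_k\Ent(d_{k,c}^2)$ satisfy
\begin{equation}\label{Ec}
\sum_c\mathcal E_c\le DU^3mB^2 .
\end{equation}

The vector $\Pi_0g(\bX_i)$ is an average of differences between two conditional means of $g(\bX_i)$, taken from pasts that differ only at time $0$. By point 2 of Proposition~\ref{coupling}, for $i\ge0$,
\begin{equation}\label{proj}
\|\Pi_0g(\bX_i)\|_1\le H\sum_{l=0}^ib_{i+1-l}\,u_l,\qquad H=\int|X_0-x|\,P(\bX_{-1},dx).
\end{equation}
Put $\beta_c=\sum_{i\ge0}\E|\Pi_0g_c(\bX_i)|$. Since $H\le1$, we get $\sum_c\beta_c\le UB$. Now $d_{k,c}=\sum_{i=1}^m\Pi_kg_c(\bX_i)$. Stationarity therefore gives $\E|d_{k,c}|\le\beta_c$ and $\sum_k\E|d_{k,c}|\le m\beta_c$. Hence
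\begin{equation}\label{L1}
\sum_k(\E|d_{k,c}|)^2\le m\beta_c^2 .
\end{equation}

For a bounded variable $Z$, Jensen's inequality under the density $Z^2/\E Z^2$ gives
\[
\Ent(Z^2)\ge\E Z^2\,\log\frac{\E Z^2}{(\E|Z|)^2}.
\]
Let $v_c=\Var f_c=\sum_k\E d_{k,c}^2$, and discard the indices with $v_c=0$. The log-sum inequality and \eqref{L1} give $\mathcal E_c\ge v_c\log(v_c/(m\beta_c^2))$. So, for each $c$, either $v_c\le\sqrt N\,m\beta_c^2$ or $v_c\le2\mathcal E_c/\log N$. By the Cauchy--Schwarz inequality and \eqref{Ec},
\[
\sum_c\sqrt{v_c}\le N^{1/4}\sqrt m\,UB+\Big(\frac{2NDU^3mB^2}{\log N}\Big)^{1/2}.
\]
Since $\log N\le\sqrt N$, this implies \eqref{sdineq}. \hfill\qed

\medskip
\noindent\emph{Proof of Proposition~\ref{scale}.} At each point, at most $C$ of the functions $\psi_z$ are nonzero. So the quantity to be estimated is at most $C$. We shall prove that
\begin{equation}\label{goal}
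\E\sum_z|(\mu_n-\mu)(\psi_z)|\le\frac C{\sqrt n}\sum_{l=0}^j\sqrt{T_l\,2^{(j-l)D}} .
\end{equation}
This suffices. Indeed, $T_l2^{-lD}$ eventually grows geometrically if $\gamma<1/D$, is at most $1$ if $\gamma=1/D$, and decays geometrically if $\gamma>1/D$. In each case the sum is at most $C\sqrt{N_j}$. Inequality \eqref{goal} is trivial if $T_j>n$, so assume that $T_j\le n$.

For a random vector $Z=(Z_z)$, use the norm $\|Z\|_*=\sum_z\|Z_z\|_{L^2}$.

\emph{Step 1: the remote past.} Let $\chi$ be a family of level $l$. Then $\|\chi(x)-\chi(x')\|_1\le C2^l|x-x'|$. By point 1 of Proposition~\ref{coupling}, the map $\bx\mapsto\E[\chi(X_L)|\bX_0=\bx]$ satisfies the hypothesis of Proposition~\ref{sd} with $B=C2^l\tau_L$ and $N=(2^l+1)^D$. Therefore, for $L\ge0$ and $m\ge1$,
\begin{equation}\label{remote}
\Big\|\sum_{i=1}^m\big(\E_{i-L}\chi(X_i)-\mu(\chi)\big)\Big\|_*
\le C\tau_L\sqrt{\frac{m\,2^{l(D+2)}}{l+1}}
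\le\frac{C\sqrt m\;T_l^{\gamma+1/2}}{(1+L)^{\gamma}} .
\end{equation}
Let $L^*$ be the largest power of $2$ not exceeding $T_j$. Decompose
\[
n(\mu_n-\mu)(\psi)=R+\sum_{L=1,2,4,\ldots,L^*}Z^L,
\]
where
\[
R=\sum_{i=1}^n\big(\E_{i-L^*}\psi(X_i)-\mu(\psi)\big),\qquad
Z^L=\sum_{i=1}^n\big(\E_{i-\lfloor L/2\rfloor}-\E_{i-L}\big)\psi(X_i).
\]
By \eqref{remote}, $\|R\|_*\le C\sqrt{nT_j}$.

\emph{Step 2: blocks in time.} Fix $L$, and cut the sum defining $Z^L$ into blocks $(b-1)L<i\le bL$, the last of which may be shorter. The $b$th block sum is $\F_{bL}$-measurable and has conditional mean zero given $\F_{(b-2)L}$. So blocks of equal parity are orthogonal.

For a function $f\ge0$, put
\[
S(f)=\sum_{i=1}^L\big(\E_{i-\lfloor L/2\rfloor}+\E_{i-L}\big)f(X_i)\ge0 .
\]
By stationarity, the $z$th coordinate of each block sum has $L^2$ norm at most $\|S(|\psi_z|)\|_{L^2}$. Since $L\le n$,
\begin{equation}\label{blocks}
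\|Z^L\|_*\le2\sqrt{n/L}\,\sum_z\|S(|\psi_z|)\|_{L^2}.
\end{equation}

\emph{Step 3: a coarser scale in space.} Let $l\le j$ be the least integer with $T_l\ge L$. We have $T_0=1$ and $1<T_{i+1}/T_i\le2^{D+2}$. Hence $L\le T_l\le CL$, and each $l$ arises from at most $C$ values of $L$.

Assign each $z\in G_j$ to a nearest point $y\in G_l$, and write $z\to y$. At most $C2^{(j-l)D}$ points are assigned to each $y$. The functions
\[
\chi_y(x)=\min\{1,(\rho+2-2^l|x-y|)_+\}
\]
form a family of level $l$, with $\rho+2$ in place of $\rho$. They satisfy $\sum_{z\to y}|\psi_z|\le C\chi_y$ and $\sum_y\chi_y\le C$. By the Cauchy--Schwarz inequality and the positivity of $S$,
\begin{align*}
\sum_{z\to y}\|S(|\psi_z|)\|_{L^2}
&\le C2^{(j-l)D/2}\Big(\E\sum_{z\to y}S(|\psi_z|)^2\Big)^{1/2}\\
&\le C2^{(j-l)D/2}\|S(\chi_y)\|_{L^2}.
\end{align*}
Split $S(\chi_y)$ into its mean and its centred part, and apply \eqref{remote} with $m=L$. This gives
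\[
\sum_y\|S(\chi_y)\|_{L^2}\le CL+CL^{1/2-\gamma}\,T_l^{\gamma+1/2}\le CL .
\]
Together with \eqref{blocks}, we obtain
\[
\|Z^L\|_*\le C\sqrt{nL\,2^{(j-l)D}}\le C\sqrt{nT_l\,2^{(j-l)D}} .
\]
Summing over $L$ and adding the bound on $R$ proves \eqref{goal}. \hfill\qed

\medskip
\noindent\emph{Proof of Proposition~\ref{family}.} Since $\gamma<1/D$, we have $D(1+2\gamma)/(D+2)<1$. Hence $m\le C\log n$ and $v^2\ge n/(64mN)\to\infty$. Choose $n_0$ so that $v\ge4$ and $m\le n$ for $n\ge n_0$. Then $v/8\le h\le v/4$.

\emph{Point 1.} Each position of a string is covered by at most one occurrence of a word. So changing one letter changes the vector $K=(K_c)$ by at most $2$ in $\|\cdot\|_1$. Coupling the letters read from two pasts gives
\[
\|K(\bx)-K(\bx')\|_1\le14\sum_{i\le4n}|x_i-x_i'| .
\]
Therefore
\[
\E|F(\bx;\varepsilon)-F(\bx';\varepsilon)|=\frac rN\sum_c|\pi_c(\bx)-\pi_c(\bx')|\le\frac{2r}{Nv}\sum_{i\le4n}|x_i-x_i'| .
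\]
By the definition of $r_n$,
\[
\frac{2r}{Nv}\le16\,r\sqrt{\frac m{nN}}\le C\kappa\,r_n^{(D+2)/2}\sqrt{\frac{\log n}n}=C\kappa\,n^{-1-\gamma}.
\]
This is at most $a(4n)^{-1-\gamma}$ if $\kappa$ is small. The resulting coefficients satisfy \eqref{tail}.

\emph{Point 2.} We have $\mu^\omega(\varphi_c)=N^{-1}\E\pi_c$. The law of $K_c$ is symmetric and does not depend on $\omega$. Hence $\E\pi_c=(1+\omega_cq_c)/2$, where $q_c$ is the mean increase of $\pi_c$ when $\omega_c$ changes from $-1$ to $1$. This increase is nonnegative, and it equals $h/(5v)\ge1/40$ when $|K_c|\le4v$. Since $\E K_c^2\le4n2^{-m}=4v^2$, that event has probability at least $3/4$. So $q_c\ge3/160>1/60$.

\emph{Point 3.} Let $c$ be the coordinate in which $\omega$ and $\omega'$ differ. Let $\mathcal T$ be the set of starting times of the occurrences of $w_c$ contained in the time interval $[-3n,0]$, and let $M=|\mathcal T|$. This interval lies in every window $[k-4n,k-1]$ with $1\le k\le n$.

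Condition on all the noise except the signs $(\xi_t)_{t\in\mathcal T}$. These signs do not enter $K_{c'}$ for $c'\ne c$, and they are not part of the letters at times $1,\ldots,n$. So $(X_1,\ldots,X_n)$ is a function of
\[
\sum_{t\in\mathcal T}\xi_t+h\omega_c ,
\]
and this function is the same for $\omega$ and $\omega'$.

By unimodality, the total variation distance between a sum of $M$ fair signs and its translate by $2$ equals the largest atom of that sum. This atom is at most $M^{-1/2}$. For the translate by $2h$, the distance is therefore at most $h/\sqrt M$, which is at most $1/4$ when $M\ge v^2$.

The variable $M$ is a sum of indicators, any two of which are either independent or mutually exclusive. Thus $\Var M\le\E M$. Also $\E M=(3n+2-m)2^{-m}\ge2v^2$. Chebyshev's inequality gives $\P(M<v^2)\le4/\E M\le1/8$. So the distance between $\P_\omega$ and $\P_{\omega'}$ is at most $3/8$. \hfill\qed

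\medskip
\noindent\emph{Proof of Theorem~\ref{main}.}

\emph{Upper bound for $\zeta_s$.} Take a compactly supported wavelet basis of $\R^D$ with regularity greater than $\max\{s,1\}$, normalized in $L^\infty$. Include the scaling functions in level $0$. Every $f\in\mathcal H^s$ has a uniformly convergent expansion
\begin{equation}\label{wav}
f=\sum_{j\ge0}\sum_\iota\alpha_{j,\iota}\psi_{j,\iota},\qquad|\alpha_{j,\iota}|\le C2^{-js};
\end{equation}
see \cite[Chapter 6]{M92}. After division by a constant, the wavelets of level $j$ whose supports meet $\X$ fall into at most $C$ families of level $j$, completed by zero functions if necessary. Proposition~\ref{scale} gives
\begin{equation}\label{sumz}
\E\zeta_s(\mu_n,\mu)\le C\sum_{j\ge0}2^{-js}\min\{1,N_j/n\}^{1/2}.
\end{equation}

\emph{Upper bound for $W_p$.} We use a Lipschitz version of the dyadic transport bound of \cite{DSS13,FG15}. For $z\in G_j$, let
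\[
\phi_{j,z}(x)=\prod_{i=1}^D\big(1-2^j|x^{(i)}-z^{(i)}|\big)_+ .
\]
The functions $\phi_{j,z}/D$ form a family of level $j$. The Markov kernel $R_j(x,\cdot)=\sum_z\phi_{j,z}(x)\delta_z$ on $\X$ moves points by at most $2^{-j}$. Each $\phi_{j-1,z}$ is multi-affine on the cells of $G_j$, so $R_jR_{j-1}=R_{j-1}$.

Let $\nu_j=(\mu_n-\mu)R_j$. Its positive and negative parts $\nu_j^+$ and $\nu_j^-$ have the same mass
\[
m_j=\tfrac12\sum_z|(\mu_n-\mu)(\phi_{j,z})| .
\]
Put $t_j=W_p(\nu_j^+,\nu_j^-)$. We have $\nu_j^+R_{j-1}-\nu_j^-R_{j-1}=\nu_{j-1}$, and mass common to two measures can be left in place. The triangle inequality therefore gives
\[
t_0\le m_0^{1/p},\qquad t_j\le4\cdot2^{-j}m_j^{1/p}+t_{j-1},\qquad W_p(\mu_n,\mu)\le2\cdot2^{-j}+t_j .
\]
Let $j\to\infty$. By Jensen's inequality and Proposition~\ref{scale},
\begin{equation}\label{sumw}
\E W_p(\mu_n,\mu)\le C\sum_{j\ge0}2^{-j}\min\{1,N_j/n\}^{1/(2p)}.
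\end{equation}

\emph{Summation.} Choose $J\ge0$ with $2^{-J}\asymp r_n$. The terms with $j>J$ contribute at most $Cr_n^s$ to \eqref{sumz}. Suppose that $\gamma\ne1/D$, so that $N_J\asymp n$. If $2s<D_\gamma$, the sum over $j\le J$ is at most $C2^{-Js}\sqrt{N_J/n}\le Cr_n^s$. If $2s>D_\gamma$, it is at most $Cn^{-1/2}$. In the excluded cases, each of the $J+1$ terms is at most $C(r_n^s+n^{-1/2})\log n$. The same computation applies to \eqref{sumw}.

\emph{Lower bound for $\gamma<1/D$.} We use Assouad's method \cite[Chapter 2]{T09}. Take the processes of Proposition~\ref{family} with $\theta=1/7$ and $n\ge n_0$. If $\omega$ and $\omega'$ differ only at $c$, points 2 and 3 give, for any estimator,
\[
\E_\omega|(\hat\mu-\mu^\omega)(\varphi_c)|+\E_{\omega'}|(\hat\mu-\mu^{\omega'})(\varphi_c)|\ge\frac1{60N}\cdot\frac12 .
\]
Sum over $c$ and average over $\omega$. It follows that some $\omega$ satisfies
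\begin{equation}\label{assouad}
\E_\omega\sum_{c=1}^N|(\hat\mu-\mu^\omega)(\varphi_c)|\ge\frac1{240}.
\end{equation}
By \eqref{bumps}, the minimax risk for $\zeta_s$ is at least $C^{-1}r_n^s$. Since $W_p\ge W_1=\zeta_1$, the minimax risk for $W_p$ is at least $C^{-1}r_n$.

\emph{The remaining lower bounds.} These are classical and use only i.i.d.\ sequences, which belong to every $\mathcal P_\gamma$. For $\gamma\ge1/D$, use \eqref{Fdef} with $N=2n$, $\theta=1/7$, $r=N^{-1/D}/56$ and $\pi_c\equiv(1+\omega_c)/2$. A given cell is selected among the first $n$ draws with probability at most $1/2$. So the argument above applies, and gives the bounds $C^{-1}n^{-s/D}$ and $C^{-1}n^{-1/D}$.

Finally, consider the two laws on $\{0,\be\}$ that give $\be$ the masses $\frac12\pm\frac1{8\sqrt n}$. By Pinsker's inequality, their $n$-fold products are at total variation distance at most $1/2$. The two laws are at distance at least $C^{-1}n^{-1/2}$ for $\zeta_s$, and at least $C^{-1}n^{-1/(2p)}$ for $W_p$. This gives the second term of each rate. It also covers the values $n<n_0$. \hfill\qed

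\medskip
\noindent\emph{Proof of Proposition~\ref{single}.} Choose disjoint cubes $Q_k\subset[0,1/7]^D$, $k\ge1$, with sides $\theta_k$. Choose increasing integers $n_k\ge\max\{n_0,2^k\}$ such that
\[
\epsilon_{n_k}\le\kappa_s(\kappa\theta_k)^s\,2^{-k}/480 .
\]
Let $X^{(k)}$ be a process of Proposition~\ref{family}, built from $n_k$ and $Q_k$, for which \eqref{assouad} holds when $\hat\mu$ is its own empirical measure. Drive all these processes by the same letters. Let $(J_i)$ be i.i.d.\ and independent of everything else, with $\P(J_i=k)=2^{-k}$. Put $X_i=X_i^{(J_i)}$.

The letter read from $X_i$ is still $\ell_i$. So $X$ satisfies \eqref{map} with the map $F^{(J)}$. Its coefficients are a convex combination of those of the $X^{(k)}$, and hence $X$ belongs to $\mathcal P_\gamma$.

Fix $k$ and $n=n_k$. Let $Z=\sum_c|(\mu_n-\mu)(\varphi_c)|$, with the bumps of the $k$th construction. Since the cubes are disjoint, $\varphi_c(X_i)=\1_{\{J_i=k\}}\varphi_c(X_i^{(k)})$. Jensen's inequality in the variables $J_i$, together with \eqref{assouad}, gives $\E Z\ge2^{-k}/240$. On the other hand,
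\[
Z\le2^{-k}+\frac1n\sum_{i=1}^n\1_{\{J_i=k\}},\qquad\text{so}\qquad\E Z^2\le5\cdot4^{-k}.
\]
By the Paley--Zygmund inequality, $\P(Z\ge2^{-k}/480)$ is bounded below by a positive absolute constant. On this event, \eqref{bumps} gives $\zeta_s(\mu_n,\mu)\ge\epsilon_nr_n^s$. \hfill\qed

\medskip
\noindent\emph{Proof of Proposition~\ref{unb}.} Here constants may also depend on $q$ and $\E|X_0|^q$. The first-moment bounds of Proposition~\ref{coupling} do not use the boundedness of $\X$. Neither does \eqref{proj}. Coupling two independent stationary pasts shows, as before, that the tail $\sigma$-field is trivial.

Since $q>2$, the variable $H$ in \eqref{proj} is square integrable. For bounded $g$ as in Proposition~\ref{sd}, orthogonality of the martingale differences gives
\[
\sum_c\Var\sum_{i=1}^mg_c(\bX_i)\le m(UB)^2\,\E H^2 .
\]
By the Cauchy--Schwarz inequality, \eqref{sdineq} then holds with right-hand side $CB\sqrt{mN}$. The proof of Proposition~\ref{scale} now applies with $T_j=2^{j(D+2)/(1+2\gamma)}$, uniformly over the translates of a family of level $j$ by $k\in\Z^D$.

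The supports of such a translate have total $\mu$-mass at most $Cp_k$, where $p_k=(1+|k|)^{-q}$. So its expected discrepancy is at most $C\min\{p_k,2^{jD_\gamma/2}n^{-1/2}\}$. If $f$ is $1$-Lipschitz and $f(0)=0$, its wavelet coefficients of level $j$ near $k$ are at most $C(1+|k|)2^{-j}$. Hence
\begin{align*}
\E W_1(\mu_n,\mu)&\le C\sum_{k\in\Z^D}(1+|k|)\sum_{j\ge0}2^{-j}\min\{p_k,2^{jD_\gamma/2}n^{-1/2}\}\\
&\le Cn^{-1/D_\gamma}\sum_{k\in\Z^D}(1+|k|)\,p_k^{1-2/D_\gamma}.
\end{align*}
The last series converges by the assumption on $q$. \hfill\qed

\begin{thebibliography}{99}

\bibitem{AD26} Alquier, P. and Doukhan, P. (2026). Empirical concentration for chains with infinite memory. arXiv:2610.32265.

\bibitem{BLM13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem{CGT23} Chazottes, J.-R., Gallo, S. and Takahashi, D. Y. (2023). Gaussian concentration bounds for stochastic chains of unbounded memory. \emph{Ann. Appl. Probab.} 33.

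\bibitem{DHS15} Damron, M., Hanson, J. and Sosoe, P. (2015). Sublinear variance in first-passage percolation for general distributions. \emph{Probab. Theory Related Fields} 163.

\bibitem{DM24} Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

\bibitem{DF15} Dedecker, J. and Fan, X. (2015). Deviation inequalities for separately Lipschitz functionals of iterated random functions. \emph{Stochastic Process. Appl.} 125.

\bibitem{DM17} Dedecker, J. and Merlev\`ede, F. (2017). Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary $\alpha$-dependent sequences. \emph{Bernoulli} 23.

\bibitem{DSS13} Dereich, S., Scheutzow, M. and Schottstedt, R. (2013). Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49.

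\bibitem{DF24} Doukhan, P. and Fan, X. (2024). Deviation inequalities for contractive infinite memory processes. arXiv preprint.

\bibitem{DW08} Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. \emph{Stochastic Process. Appl.} 118.

\bibitem{D69} Dudley, R. M. (1969). The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40.

\bibitem{FS07} Falik, D. and Samorodnitsky, A. (2007). Edge-isoperimetric inequalities and influences. \emph{Combin. Probab. Comput.} 16.

\bibitem{FG15} Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162.

\bibitem{G60} Gilbert, E. N. (1960). Synchronization of binary messages. \emph{IRE Trans. Inform. Theory} 6.

\bibitem{H73} Hannan, E. J. (1973). Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} 26.

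\bibitem{KKL88} Kahn, J., Kalai, G. and Linial, N. (1988). The influence of variables on Boolean functions. \emph{Proc. 29th IEEE Symposium on Foundations of Computer Science}.

\bibitem{KN06} Khot, S. and Naor, A. (2006). Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.} 334.

\bibitem{K20} Kloeckner, B. R. (2020). Empirical measures: regularity is a counter-curse to dimensionality. \emph{ESAIM Probab. Stat.} 24.

\bibitem{M92} Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.

\bibitem{PP26} Pag\`es, G. and Panloup, F. (2026). Convergence rate of the occupation measure of classes of ergodic processes toward their invariant distribution in mean Wasserstein distance. arXiv:2605.05986.

\bibitem{R22} Riekert, A. (2022). Convergence rates for empirical measures of Markov chains in dual and Wasserstein distances. \emph{Statist. Probab. Lett.} 189.

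\bibitem{T94} Talagrand, M. (1994). On Russo's approximate zero-one law. \emph{Ann. Probab.} 22.

\bibitem{T09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{V09} Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\end{document}
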